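# Average Gradient Outer Product in kernel regression recovers the central subspace up to a sharp entropy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Davis, Drusvyatskiy and Fazel proved that, for uniform inputs on the hypercube, the Average Gradient Outer Product (AGOP) of a kernel ridge regression (KRR) predictor recovers the central subspace of a multi-index polynomial $h(Ux)$ before the predictor is accurate. We determine how far the input distribution can be moved from the uniform one.

For inputs of norm $\sqrt d$ and a generic subspace, we compare the gradient of the predictor fitted to $n$ samples with the part of the true gradient that a kernel can learn from $n/d$ samples. Suppose that the degree-$p$ truncation of $h$ is nondegenerate and that no direction carries a constant share of the inputs' second moment. We prove recovery from $n=d^{p+\delta}$ samples, for most $\delta\in(0,1)$, whenever the inputs have relative entropy $o(d\log d)$ from the uniform measure on the sphere, or $o(d)$ from the uniform measure on the hypercube. No independence, symmetry or linearity condition is needed.

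Both thresholds are sharp, and beyond them the separation between prediction and representation can reverse. We construct asymptotically isotropic inputs on which AGOP recovers a single index while KRR predicts poorly. With more samples the test error tends to zero, and AGOP returns a nearly orthogonal direction.

## 1 Introduction

The gradients of a fitted predictor are often read as a description of which input directions matter. Recursive Feature Machines [3] are built on this reading, and they are run on data with strongly dependent coordinates. The supporting high-dimensional theory assumes independent coordinates. This paper asks for which input distributions the gradients of a kernel predictor can be trusted.

We work with the multi-index model
$$y=f^*(x)+\text{noise},\qquad f^*(x)=h(Ux),$$
where $h$ is a polynomial and $U\in\mathbb R^{r\times d}$ has orthonormal rows. The goal is to estimate the central subspace $\operatorname{row}(U)$. The estimator is the top-$r$ eigenspace of the AGOP
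$$\widehat M=\frac1n\sum_{j=1}^n\nabla\hat f(x^{(j)})\nabla\hat f(x^{(j)})^\top \tag{1}$$
of the KRR predictor $\hat f$. Zhu, Davis, Drusvyatskiy and Fazel [1] proved consistency for uniform inputs on $\{\pm1\}^d$ with $n=d^{p+\delta}$. They assume that $U$ is weakly incoherent and that the degree-$p$ Hermite truncation of $h$ depends on all $r$ directions.

There are two reasons to doubt that this survives a change of distribution. First, KRR fits only an $L_2$ projection of the target, and in general the projection of a function of $Ux$ is not a function of $Ux$. Second, values of a function near a thin set say little about its derivatives transverse to that set.

We show that for generic $U$ the first obstruction disappears at all degrees, while the second is controlled by entropy. Our main estimate (Theorem 3) bounds, for every distribution on the sphere, the error in
$$\nabla\hat f(x)\approx U^\top\,\mathsf P_{n/d}\big[\nabla h(U\,\cdot)\big](x). \tag{2}$$
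Here $\mathsf P_m$ projects onto the eigenfunctions of an explicit kernel with eigenvalue at least $1/m$. Whatever these eigenfunctions are, the right-hand side lies in $\operatorname{row}(U)$.

**Accurate prediction without subspace recovery.** The message of [1] is that representation can be easier than prediction. Our lower bounds locate the point at which the opposite becomes possible. With relative entropy of order $d\log d$, there are inputs on which the AGOP finds $u$ from the target $\langle u,x\rangle^2+\zeta\langle u,x\rangle$ at $n=d^{1+\delta}$, and loses it at $n=d^{2+\delta}$, where prediction becomes consistent. For $\zeta=0$ the AGOP converges to a rank-one matrix with the wrong range, so its spectral gap gives no warning.

**Contributions.** First, we prove (2) without structural assumptions on the inputs. Second, we deduce subspace recovery below two entropy thresholds (Corollary 4). This covers, after normalization, all isotropic log-concave inputs. Third, we show that both thresholds are sharp (Theorems 5 and 6). On the sphere, for nearly orthogonal inputs with relative entropy $\alpha\,d\log d$, the worst-case error has exact order $\sqrt\alpha$ for small $\alpha$.

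### 1.1 Notation

Let $\pi_d$ be the uniform measure on $\mathbb S=\{x\in\mathbb R^d:\|x\|^2=d\}$, and let $\tau_d$ be the uniform measure on $\{\pm1\}^d\subset\mathbb S$. We write $\bar x=x/\sqrt d$. A *design* is a probability measure $\nu$ on $\mathbb S$, and $x,x'$ denote independent draws from it. Relative entropy is denoted by $\mathrm{KL}$.

The operator, Hilbert–Schmidt and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The orthogonal projection onto $W$ is $P_W$. We write $\sin_\Theta(\widehat U,U)$ for the sine of the largest principal angle between two row spaces, and $o_{d,\mathbb P}(1)$ for convergence to zero in probability as $d\to\infty$.

Constants in $\lesssim$ may depend on the kernel, the ridge, the noise level, $r$, $p$, and bounds on the degree and coefficients of $h$. They do not depend on $d$, $n$ or $\nu$.

## 2 Related work

**Sufficient dimension reduction.** Inverse regression [4] requires $\mathbb E[x\mid Ux]$ to be linear. Following Diaconis and Freedman [5], Hall and Li [6] showed that this holds approximately for most directions. Steinberger and Leeb [7] treat the first two conditional moments, under moment conditions and exponential bounds on densities. We take from this line the use of a generic subspace, and their density bound is the closest antecedent of our entropy condition.

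Local gradient methods [8] avoid the linearity condition by estimating the whole regression function. It is known that only tangential derivatives can be estimated on a manifold [9, 10]. Our examples show that this loss can move the top eigenvector even when the design is isotropic and the index is generic and easy to estimate.

**High-dimensional KRR.** KRR acts as a spectral projection under hypercontractivity and concentration assumptions, which hold for uniform inputs on the sphere and the hypercube [11, 12, 13]. These works concern prediction error. We replace their assumptions by an average over $U$. Averaging over random targets is classical in Gaussian process regression [14], and Step 2 of Appendix D is a form of the dimension argument for kernel lower bounds [15]. The covering argument for Lemma 1 is in the spirit of Yomdin [16].

**Kernel-based feature learning.** The closest work is [1], which builds on the analysis of sparse targets in [2]. Subsequent work studies linear Recursive Feature Machines [17] and compares AGOP with label-weighted spectral methods [18].

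On the uniform hypercube our results do not contain those of [1], which allow every weakly incoherent $U$, zero ridge, and a larger class of kernels. Proposition 8 shows that for general designs incoherence cannot replace genericity.

## 3 Main Results

We first bound the error in (2), then deduce subspace recovery, and finally show that the entropy conditions cannot be weakened.

### 3.1 Model and population targets

**Assumption 1 (Finite degree and generic subspace).** The link $h:\mathbb R^r\to\mathbb R$ is a fixed polynomial of degree at most $\ell$. The matrix $U$ is uniformly distributed among $r\times d$ matrices with orthonormal rows, independently of the inputs and the noise.

By Markov's inequality, each convergence statement below therefore holds for all $U$ outside a set of vanishing measure.

**Assumption 2 (Kernel).** The kernel is $K(x,x')=g(\langle\bar x,\bar x'\rangle)$, where $g(t)=\sum_{k\ge0}g_kt^k$, all $g_k>0$, and $\sum_kk^4g_k<\infty$.

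An example is $g(t)=e^t$. The next quantity measures how many independent smooth equations the inputs nearly satisfy, as a fraction of $d$.

**Definition 1 (Relative codimension).** Let $\mathcal C$ be the class of $C^1$ maps $F$ from the closed unit ball of $\mathbb R^d$ into a Hilbert space with $\|DF(z)\|_{\rm op}\le1$ and $\|DF(z)-DF(z')\|_{\rm op}\le\|z-z'\|$. For $\epsilon\in(0,1)$, set
$$\vartheta_\nu(\epsilon)=\sup\Big\{\tfrac1d\,\mathbb E_\nu\|DF(\bar x)\|_F^2:\ F\in\mathcal C,\ \mathbb E_\nu\|F(\bar x)\|^2\le\epsilon\Big\}.$$

Satisfying many equations costs entropy. The proof of the following lemma is in Appendix B.

**Lemma 1 (Entropy controls codimension).** Every design satisfies
$$\vartheta_\nu(\epsilon)\lesssim\sqrt\epsilon+\frac1d+\min\left\{\frac{1+\mathrm{KL}(\nu\|\pi_d)/d}{\log(1/\epsilon)},\ \Big(\frac{\mathrm{KL}(\nu\|\tau_d)}{d}\Big)^{1/4}\right\}.$$

Let $\tilde g(t)=(tg'(t))'$, and let $\mathcal K$ be the integral operator on $L_2(\nu)$ with kernel $\tilde g(\langle\bar x,\bar x'\rangle)$. Its eigenvalues $\mu_1\ge\mu_2\ge\cdots$ are nonnegative and sum to $\tilde g(1)$. Let $\mathsf P_m$ be its spectral projection for $[1/m,\infty)$. Applying $\mathsf P_m$ to each coordinate, define
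$$\Gamma_m=\mathsf P_m[\nabla h(U\,\cdot)],\qquad \Sigma^{(m)}=\mathbb E_\nu[\Gamma_m\Gamma_m^\top],\qquad \omega_\nu(m,\epsilon)=\sum_{j:\ \epsilon\le m\mu_j\le\epsilon^{-4}}\mu_j .$$
The last quantity is the spectral mass near the cutoff.

As in [1], let $h_{\le p}$ be the Hermite truncation of $h$, and put $\Sigma_p=\mathbb E[\nabla h_{\le p}(G)\nabla h_{\le p}(G)^\top]$ for $G\sim\mathcal N(0,I_r)$. The next lemma is proved in Appendix C.

**Lemma 2 (Population comparison).** Fix $p\ge1$. Suppose $\|\mathbb E_\nu xx^\top\|_{\rm op}=o(d)$ and $m/d^{p-1}\to\infty$. Then
$$\Sigma^{(m)}\succeq\Sigma_p-o_{d,\mathbb P}(1)I_r .$$
If also $m\,\mathbb E\langle\bar x,\bar x'\rangle^{2p}\to0$, then $\Sigma^{(m)}=\Sigma_p+o_{d,\mathbb P}(1)$.

**Learning setup.** The inputs $X=(x^{(1)},\dots,x^{(n)})$ are independent draws from $\nu$. The labels are $y_j=f^*(x^{(j)})+\varepsilon_j$, with independent $\mathcal N(0,\sigma_\varepsilon^2)$ noise. For a fixed ridge $\lambda>0$, the predictor is
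$$\hat f(x)=K(x,X)\big(K(X,X)+\lambda I_n\big)^{-1}y .$$
The gradients in (1) are ambient gradients, and the rows of $\widehat U$ span the top-$r$ eigenspace of $\widehat M$.

### 3.2 Empirical AGOP approximation and subspace recovery

The following theorem holds for every design and every sample size. Its proof is in Appendix D.

**Theorem 3 (AGOP approximation).** Suppose Assumptions 1 and 2 hold and $d\ge3$. Let $m=n/d$, $\epsilon\in(0,1)$, and
$$\mathcal R=\vartheta_\nu(\epsilon)+\omega_\nu(m,\epsilon)+\epsilon+d^{-1/2}.$$
Then
$$\mathbb E\,\frac1n\sum_{j=1}^n\big\|\nabla\hat f(x^{(j)})-U^\top\Gamma_m(x^{(j)})\big\|^2\lesssim\mathcal R,\qquad \mathbb E\,\big\|\widehat M-U^\top\Sigma^{(m)}U\big\|_*\lesssim\sqrt{\mathcal R}.$$

For a sequence of designs, consider the entropy condition
$$\mathrm{KL}(\nu\|\pi_d)=o(d\log d)\qquad\text{or}\qquad\mathrm{KL}(\nu\|\tau_d)=o(d), \tag{E}$$
and the near-orthogonality condition
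$$\mathbb E\langle x,x'\rangle^{2p}\le d^{\,p+o(1)}. \tag{O}$$

**Corollary 4 (Subspace recovery below the entropy threshold).** Suppose Assumptions 1 and 2 hold, $p\ge1$, and $\kappa=\lambda_{\min}(\Sigma_p)>0$. Let $n=\lceil d^{p+\delta}\rceil$.

(a) Assume (E) and $\|\mathbb E_\nu xx^\top\|_{\rm op}=o(d)$. There are sets $\mathcal E_d\subset(0,1)$ of Lebesgue measure $o(1)$ such that $\sin_\Theta(\widehat U,U)=o_{d,\mathbb P}(1)$ for every choice of $\delta=\delta_d\in(0,1)\setminus\mathcal E_d$.

(b) Assume (E) and (O). For every fixed $\delta\in(0,1)$, both $\|\widehat M-U^\top\Sigma_pU\|_*$ and $\sin_\Theta(\widehat U,U)$ are $o_{d,\mathbb P}(1)$.

(c) Assume only (O). For every fixed $\delta\in(0,1)$,
$$\mathbb E\sin_\Theta(\widehat U,U)\lesssim\frac1{\kappa\sqrt{\delta(1-\delta)}}\sqrt{\frac{\mathrm{KL}(\nu\|\pi_d)}{d\log d}}+o(1).$$

The proof is in Appendix E, where we also check the following examples.

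- Part (b) applies to $x=\sqrt d\,Z/\|Z\|$ for every isotropic log-concave vector $Z$.
- Condition (E) holds for $x=\sqrt d\,Z/\|Z\|$ when $Z$ is any mixture of Gaussians $\mathcal N(c,V)$ with $\|c\|^2+\operatorname{tr}V=O(d)$ and $V\succeq d^{-o(1)}I_d$ uniformly.
- Part (a) applies to the uniform measure on any subset of the hypercube with $2^{(1-o(1))d}$ points.

The sets $\mathcal E_d$ play the role of the integer exponents that are excluded in [1]. We do not prove that they are unavoidable in part (a).

### 3.3 Sharpness of the entropy thresholds

In this subsection Assumption 2 holds, $r=1$, the index $u$ is uniform on the unit sphere, and
$$f^*(x)=\langle u,x\rangle^2+\zeta\langle u,x\rangle .$$
Thus $\Sigma_p=4+\zeta^2$ for all $p\ge2$. Let $\hat u$ be a top eigenvector of $\widehat M$. Both theorems below are proved in Appendix F.

**Theorem 5 (Lower bound on the sphere).** Fix $p\ge2$ and $\alpha\in(0,1)$. There are $\zeta_0\in(0,1]$ and designs, along a sequence $d\to\infty$, that satisfy (O) and
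$$\|\mathbb E_\nu xx^\top-I_d\|_{\rm op}\to0,\qquad \mathrm{KL}(\nu\|\pi_d)\le16(p+2)\,\alpha\,d\log d,$$
such that the following hold for all $\delta\in(0,1)$ and $\zeta\in[0,\zeta_0]$.

(a) If $n=\lceil d^{1+\delta}\rceil$ and $\zeta>0$, then $\|\hat f-f^*\|_{L_2(\nu)}^2=2+o_{d,\mathbb P}(1)$ and $\sin_\Theta(\hat u,u)=o_{d,\mathbb P}(1)$.

(b) If $n=\lceil d^{p+\delta}\rceil$, then $\|\hat f-f^*\|^2_{L_2(\nu)}=o_{d,\mathbb P}(1)$, and $\sin_\Theta(\hat u,u)\ge\sqrt\alpha$ with probability tending to one.

(c) If $n=\lceil d^{p+\delta}\rceil$ and $\zeta=0$, then $\lambda_1(\widehat M)$ converges in probability to a positive constant and $\lambda_2(\widehat M)=o_{d,\mathbb P}(1)$.

Taking $\alpha$ small shows that $o(d\log d)$ cannot be replaced by any positive multiple of $d\log d$. It also shows that the square root in Corollary 4(c) is exact. Taking $\alpha$ close to one makes $\hat u$ nearly orthogonal to $u$.

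**Theorem 6 (Lower bound on the hypercube).** Fix $\alpha\in(0,1)$. There are designs on $\{\pm1\}^d$ with unbiased, pairwise independent coordinates, satisfying (O) for every $p$ and $\mathrm{KL}(\nu\|\tau_d)\le\alpha d$, with the following property. For all $p\ge2$, $\delta\in(0,1)$ and $\zeta\in[0,1]$, parts (a) and (b) of Theorem 5 hold with $\sqrt\alpha$ replaced by a constant $c(\alpha)>0$.

## 4 Implications for feature learning

The two-stage procedure proposed in [1] projects the inputs onto the top eigenspace of $\widehat M$ and then refits. Theorem 5 shows that small test error and a large spectral gap do not together certify this projection. In that example both are present, yet the squared correlation between $\langle\hat u,x\rangle$ and $\langle u,x\rangle$ is at most $1-\alpha+o(1)$.

Below the threshold, Lemma 2 says that $\Sigma^{(m)}$ is asymptotically at least its hypercube value $\Sigma_p$. It can be much larger. Anisotropy that is unrelated to the target can lower the exponent to $1+\delta$ for every link. The mechanism resembles the effect of random shifts in [19].

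**Proposition 7 (Nearly linear sample size).** Suppose Assumptions 1 and 2 hold and $\lambda_{\min}(\Sigma_\ell)>0$. Let $d_1=\lceil\log d\rceil$, and let $x=\sqrt d\,Z/\|Z\|$ with $Z\sim\mathcal N\big(0,\frac d{d_1}I_{d_1}\oplus I_{d-d_1}\big)$. Then the conclusion of Corollary 4(a) holds with $n=\lceil d^{1+\delta}\rceil$.

Finally, no entropy condition at our scale gives recovery of every incoherent subspace, by any method.

**Proposition 8 (Genericity is needed).** Let $r=1$, $\sigma_\varepsilon>0$ and $n=\lceil d^{p+\delta}\rceil$. For any orthogonal unit vectors $u,v$, there is a design satisfying (O) and $\mathrm{KL}(\nu\|\pi_d)=O(\log d)$ under which the samples generated by $h(\langle u,x\rangle)$ and by $h(\langle v,x\rangle)$ have total variation distance $o(1)$.

Both propositions are proved in Appendix G.

## 5 Conclusion

For a generic central subspace, the recovery phenomenon of [1] does not rely on product structure. It persists while the inputs have relative entropy $o(d\log d)$ on the sphere, or $o(d)$ on the hypercube. At any positive multiple of these scales, KRR can predict consistently while its AGOP points in the wrong direction. Our results concern a single fit. We have not analyzed whether further metric updates repair the examples.

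# Appendix

## A Preliminaries

### A.1 Feature maps

Let $\mathcal F=\bigoplus_{k\ge0}\operatorname{Sym}^k(\mathbb R^d)$, with the entrywise inner product. Write $E_k,E_{\ge k},E_{>k}$ for the projections onto the indicated degrees, and use the same subscripts for components of vectors. Define
$$\phi(x)=\bigoplus_{k\ge0}\sqrt{g_k}\,\bar x^{\otimes k},\qquad \psi(x)=\bigoplus_{k\ge0}(k+1)\sqrt{g_{k+1}}\,\bar x^{\otimes k}.$$
These are feature maps for $g$ and $\tilde g$.

The derivative of $z\mapsto z^{\otimes k}$ on the unit ball has norm at most $k$ and Lipschitz constant at most $k^2$. Hence, with $L_g^2=1+\sum_kk^4g_k$, the map $\bar x\mapsto T\phi(x)/L_g$ belongs to $\mathcal C$ whenever $\|T\|_{\rm op}\le1$.

Let $A_i\chi=\operatorname{Sym}(e_i\otimes\chi)$, so that $\partial\phi/\partial\bar x_i=A_i\psi$. The adjoint $A_i^*$ contracts one index with $e_i$. Therefore $\sum_iA_iA_i^*\preceq I$, and the order-preserving map $\mathcal T(Q)=\frac1d\sum_iA_i^*QA_i$ satisfies
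$$0\preceq Q\preceq I\quad\Longrightarrow\quad 0\preceq\mathcal T(Q)\preceq I,\qquad\|\mathcal T(Q)\|_F^2\le\operatorname{tr}\mathcal T(Q)\le\frac{\operatorname{tr}Q}d. \tag{3}$$
For $\theta\in\mathcal F$, define $J_\theta:\mathcal F\to\mathbb R^d$ by $(J_\theta\chi)_i=d^{-1/2}\langle\theta,A_i\chi\rangle$. Then
$$\nabla\langle\theta,\phi(x)\rangle=J_\theta\psi(x),\qquad\|J_\theta\chi\|^2=\langle\chi,\mathcal T(\theta\theta^*)\chi\rangle. \tag{4}$$

Put $\Lambda=\mathbb E_\nu\phi\phi^*$ and $S=\mathbb E_\nu\psi\psi^*$, and let $\widehat\Lambda,\widehat S$ be their empirical versions. The feature maps are bounded, so
$$\mathbb E\|\widehat\Lambda-\Lambda\|_F^2+\mathbb E\|\widehat S-S\|_F^2\lesssim1/n. \tag{5}$$

The map $\iota:\chi\mapsto\langle\chi,\psi\rangle\in L_2(\nu)$ satisfies $\iota^*\iota=S$ and $\iota\iota^*=\mathcal K$. Thus $S$ has orthonormal eigenvectors $\chi_j$ for the positive eigenvalues $\mu_j$. Its spectral projection $\Pi$ for $[1/m,\infty)$ satisfies
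$$\operatorname{rank}\Pi\lesssim m,\qquad\mathsf P_m\iota=\iota\Pi,\qquad\|(I-\mathsf P_m)\iota\chi\|^2_{L_2(\nu)}\le\|\chi\|^2/m. \tag{6}$$

### A.2 Coefficients of a generic target

Let $\mathcal F^0\subset\mathcal F$ be the span of the traceless symmetric tensors of degree at most $\ell$. A polynomial agrees on $\mathbb S$ with a unique harmonic polynomial, whose degree is no larger. Hence there are a unique $\theta\in\mathcal F^0$ and a unique $\eta:\mathcal F\to\mathbb R^r$ with rows in $\mathcal F^0$ such that
$$\langle\theta,\phi(x)\rangle=h(Ux),\qquad\eta\psi(x)=\nabla h(Ux)\qquad(x\in\mathbb S).$$
By (6), $\Gamma_m=\eta\Pi\psi$. Set $\Delta=J_\theta-U^\top\eta$.

**Lemma 9.** We have $\|\mathbb E\,\theta\theta^*\|_{\rm op}\lesssim1$, $\|\mathbb E\,\eta^*\eta\|_{\rm op}\lesssim1$ and $\|\mathbb E\,\Delta^*\Delta\|_{\rm op}\lesssim1/d$.

*Proof.* Let $Q$ be any of the three expectations. It vanishes on $(\mathcal F^0)^\perp$, since $A_i^*$ preserves $\mathcal F^0$. It commutes with $O(d)$, by the uniqueness of $\theta,\eta$ and the invariance of the law of $U$. The traceless tensors of different degrees form inequivalent irreducible representations. By Schur's lemma, $Q$ acts on each of them by a nonnegative scalar.

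Fix $x\in\mathbb S$ and a unit vector $z\perp x$. The tensor $\operatorname{Re}(\bar x+\mathrm iz)^{\otimes k}$ is traceless, has squared norm at most $2^k$, and has inner product one with $\bar x^{\otimes k}$. So the traceless part of $\bar x^{\otimes k}$ has squared norm at least $2^{-k}$. Consequently,
$$\|Q\|_{\rm op}\lesssim\min\{\langle\phi(x),Q\phi(x)\rangle,\ \langle\psi(x),Q\psi(x)\rangle\}.$$
The vector $Ux$ is distributed as $r$ coordinates of a draw from $\pi_d$, so its moments are bounded uniformly in $d$. This proves the first two bounds.

For the third, $\Delta\psi(x)$ is the gradient of $\langle\theta,\phi\rangle-h(U\,\cdot)$ at $x$. This polynomial vanishes on $\mathbb S$, so its gradient is radial. Euler's identity gives
$$\|\Delta\psi(x)\|=\frac1{\sqrt d}\Big|\sum_{k\le\ell}k\langle\theta,\phi_k(x)\rangle-\langle Ux,\nabla h(Ux)\rangle\Big|.$$
By the first bound, the right-hand side has second moment $O(1/d)$. ∎

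### A.3 The fitted coefficients

Let $H=\widehat\Lambda(\widehat\Lambda+\lambda/n)^{-1}$ and $R=I-H$. Then
$$0\preceq H\preceq I,\qquad 0\preceq R\preceq I,\qquad\operatorname{tr}H\le n,\qquad 0\preceq R\widehat\Lambda\preceq(\lambda/n)I. \tag{7}$$
The predictor is $\hat f=\langle\hat\theta,\phi\rangle$ with $\hat\theta=H\theta+\xi$. Given $(X,U)$, the noise term $\xi$ is centered with covariance $(\sigma_\varepsilon^2/\lambda)HR$. Since $U$ is independent of $X$, Lemma 9 yields
$$\mathbb E[\hat\theta\hat\theta^*\mid X]\preceq CH,\qquad\mathbb E[(\hat\theta-\theta)(\hat\theta-\theta)^*\mid X]\preceq CR. \tag{8}$$

## B Proof of Lemma 1

Fix $F\in\mathcal C$ with $\mathbb E_\nu\|F(\bar x)\|^2\le\epsilon$, and put $N(z)=\|DF(z)\|_F^2\in[0,d]$.

**The sphere.** Let $\rho=\epsilon^{1/8}$. For $s\ge0$, let $Z_s$ be the set of unit vectors $z$ with $\|F(z)\|\le\rho^2$ and $N(z)\ge s$. We claim that
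$$\pi_d(\bar x\in Z_s)\le15^d\rho^{\,s-2}. \tag{9}$$

Take a maximal $\rho$-separated subset of $Z_s$. It has at most $(3/\rho)^d$ points. Let $z_0$ be one of them, and put $D=DF(z_0)$. Suppose $z\in Z_s$ is within $\rho$ of $z_0$. Taylor's formula gives $\|D(z-z_0)\|\le\frac52\rho^2$. For $t\in[1-\rho^2,1]$, the vector $w=tz-z_0$ therefore has $\|w\|\le2\rho$ and $\|Dw\|\le4\rho^2$. It lies in the ellipsoid
$$\{w:\ w^\top(I+\rho^{-2}D^*D)w\le25\rho^2\}.$$

The singular values $s_i$ of $D$ lie in $[0,1]$, so Bernoulli's inequality gives $1+s_i^2\rho^{-2}\ge\rho^{-2s_i^2}$. Normalize volume so that the unit ball has volume one. The ellipsoid then has volume at most $(5\rho)^d\rho^{N(z_0)}\le(5\rho)^d\rho^s$.

The translated ellipsoids cover $\{tz:z\in Z_s,\ 1-\rho^2\le t\le1\}$, a set of volume at least $\rho^2\pi_d(\bar x\in Z_s)$. This proves (9).

Let $\Xi=\mathbf 1_{Z_0}N\log(1/\rho)$. Summing (9) over $s=0,\dots,d$ gives $\mathbb E_{\pi_d}e^{\Xi}\le(d+2)15^d\rho^{-3}$. We now use the variational inequality
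$$\mathbb E_\nu\Xi\le\mathrm{KL}(\nu\|\pi_d)+\log\mathbb E_{\pi_d}e^\Xi$$
and Markov's bound $\nu(\bar x\notin Z_0)\le\epsilon/\rho^4=\sqrt\epsilon$. They give
$$\frac1d\mathbb E_\nu N\le\sqrt\epsilon+\frac3d+\frac{8\,(4+\mathrm{KL}(\nu\|\pi_d)/d)}{\log(1/\epsilon)}.$$

**The hypercube.** Let $\gamma=\mathrm{KL}(\nu\|\tau_d)/d$, which we may assume finite. Marton's inequality [20] gives a coupling of $x\sim\nu$ and $y\sim\tau_d$ in which the expected fraction of unequal coordinates is at most $\sqrt{\gamma/2}$. Hence $\mathbb E\|\bar x-\bar y\|^2\le3\sqrt\gamma$. Both $F$ and $\sqrt{N/d}$ are $1$-Lipschitz, so
$$\epsilon':=\mathbb E\|F(\bar y)\|^2\le2\epsilon+6\sqrt\gamma,\qquad\tfrac1d\mathbb E_\nu N\le\tfrac2d\mathbb EN(\bar y)+6\sqrt\gamma .$$

Put $t=\sqrt\epsilon+\gamma^{1/4}+1/d$. The claim is trivial if $t>1/2$. Otherwise, flip each coordinate of $y$ independently with probability $t$ to obtain $y'\sim\tau_d$. Given $y$, the increment $w=\bar y'-\bar y$ has covariance at least $(2t/d)I_d$. Moreover $\mathbb E\|w\|^4\le32t^2$. Taylor's formula yields
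$$\frac{2t}d\,\mathbb EN(\bar y)\le\mathbb E\|DF(\bar y)w\|^2\le3(2\epsilon'+8t^2)\lesssim t^2 .$$
Thus $\frac1d\mathbb E_\nu N\lesssim t$. ∎

## C Proof of Lemma 2

We first prove a moment version of the theorem of [5]. For every fixed polynomial $\varphi$ on $\mathbb R^r$,
$$\mathbb E_\nu\varphi(Ux)=\mathbb E\varphi(G)+o_{d,\mathbb P}(1). \tag{10}$$
Apply Lemma 9 with $\varphi$ in place of $h$. The degree-zero term of the expansion is $\mathbb E_{\pi_d}\varphi(Ux)$, which tends to $\mathbb E\varphi(G)$. The $\nu$-mean of the other terms has second moment
$$\lesssim\|\mathbb E_\nu\phi_{\ge1}\|^2=\sum_{k\ge1}g_k\,\mathbb E\langle\bar x,\bar x'\rangle^k\lesssim\big(\|\mathbb E_\nu xx^\top\|_{\rm op}/d\big)^{1/2}\to0 .$$

Write $\nabla h(Ux)=q(x)+q'(x)$, where $q(x)=\nabla h_{\le p}(Ux)$. We have $q=\eta_q\psi$, with rows of $\eta_q$ in a space of dimension $O(d^{p-1})$. Lemma 9 gives $\mathbb E\|\eta_q\|_F^2\lesssim d^{p-1}$. By (6), $\|q-\mathsf P_mq\|_{L_2(\nu)}=o_{d,\mathbb P}(1)$.

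By (10) and Hermite orthogonality, $\mathbb E_\nu qq^\top\to\Sigma_p$ and $\mathbb E_\nu qq'^\top\to0$ in probability. Since $\mathsf P_m$ is an orthogonal projection,
$$\Sigma^{(m)}=\Sigma_p+\mathbb E_\nu\big[(\mathsf P_mq')(\mathsf P_mq')^\top\big]+o_{d,\mathbb P}(1).$$
This proves the first claim.

For the second, let $q''$ be the sum of the harmonic components of $q'$ of degree below $p$. It is invariant under the orthogonal maps that fix $\operatorname{row}(U)$ pointwise. It is therefore the $L_2(\pi_d)$ projection of $q'$ onto polynomials in $Ux$ of degree below $p$. Its norm tends to that of the corresponding Gaussian projection, which is zero. By rotation invariance,
$$\mathbb E\|q''\|^2_{L_2(\nu)}=\|q''\|^2_{L_2(\pi_d)}\to0 .$$

The remainder is $q'-q''=\eta'\psi_{\ge p}$, with $\|\mathbb E\,\eta'^*\eta'\|_{\rm op}\lesssim1$ by Lemma 9. Let $\mathcal K_{\ge p}$ be the integral operator with kernel $\langle\psi_{\ge p}(x),\psi_{\ge p}(x')\rangle$. Then
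$$\|\mathcal K_{\ge p}\|_F^2\lesssim\mathbb E\langle\bar x,\bar x'\rangle^{2p}, \tag{11}$$
and hence
$$\mathbb E\|\mathsf P_m(q'-q'')\|_{L_2(\nu)}^2\lesssim\operatorname{tr}(\mathsf P_m\mathcal K_{\ge p})\lesssim\sqrt m\,\|\mathcal K_{\ge p}\|_F\to0 .$$
This proves the second claim. ∎

## D Proof of Theorem 3

The error has two main parts. Where $S$ has small eigenvalues, the fitted gradient is small because $\operatorname{tr}H\le n$. Where $S$ has large eigenvalues, an error in the fitted gradient would produce many equations that the inputs nearly satisfy.

**Step 1: reduction to two traces.** By (4),
$$\nabla\hat f-U^\top\Gamma_m=J_{\hat\theta-\theta}\Pi\psi+J_{\hat\theta}(I-\Pi)\psi+\Delta\Pi\psi .$$
Define
$$Q_1=\Pi\,\mathcal T(R)\,\Pi,\qquad Q_2=(I-\Pi)\mathcal T(H)(I-\Pi).$$
By (4), (8) and Lemma 9, the first quantity in the theorem is $\lesssim\mathbb E\operatorname{tr}((Q_1+Q_2)\widehat S)+1/d$.

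By (3), (6) and (7), the bound $\|Q_1\|_F^2+\|Q_2\|_F^2\lesssim m$ holds deterministically. By (5), replacing $\widehat S$ with $S$ therefore costs $O(\sqrt{m/n})=O(d^{-1/2})$. This handles the reuse of the training inputs in (1).

**Step 2: small eigenvalues.** Using (3) and (7),
$$\operatorname{tr}(Q_2S)=\sum_{m\mu_j<1}\mu_j\langle\chi_j,\mathcal T(H)\chi_j\rangle\le\omega_\nu(m,\epsilon)+\frac\epsilon m\operatorname{tr}\mathcal T(H)\le\omega_\nu(m,\epsilon)+\epsilon .$$

**Step 3: large eigenvalues.** Let $\mathcal J=\{j:m\mu_j>\epsilon^{-4}\}$, so that $|\mathcal J|\lesssim\epsilon^4m$. Define
$$W=\operatorname{span}\{R^{1/2}A_i\chi_j:\ i\le d,\ j\in\mathcal J\},\qquad T=P_WR^{1/2},\qquad F(\bar x)=T\phi(x).$$
Then $\dim W\lesssim\epsilon^4n$ and $F/L_g\in\mathcal C$. For $j\in\mathcal J$, the choice of $W$ gives $\langle\chi_j,\mathcal T(R)\chi_j\rangle=\langle\chi_j,\mathcal T(T^*T)\chi_j\rangle$. Hence
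$$\operatorname{tr}(Q_1S)\le\omega_\nu(m,\epsilon)+\operatorname{tr}\big(\mathcal T(T^*T)S\big)=\omega_\nu(m,\epsilon)+\tfrac1d\mathbb E_\nu\|DF\|_F^2 .$$

On the other hand, (7) gives
$$\mathbb E_\nu\|F\|^2=\operatorname{tr}(T^*T\widehat\Lambda)+\operatorname{tr}\big(T^*T(\Lambda-\widehat\Lambda)\big)\le\frac\lambda n\dim W+\sqrt{\dim W}\,\|\Lambda-\widehat\Lambda\|_F .$$
By (5), this has expectation $O(\epsilon^2)$ over $X$. It therefore exceeds $\epsilon$ with probability $O(\epsilon)$.

When it is at most $\epsilon$, Definition 1 gives $\frac1d\mathbb E_\nu\|DF\|_F^2\le L_g^2\vartheta_\nu(\epsilon)$. Otherwise we use the bound $L_g^2$. Thus
$$\mathbb E\operatorname{tr}(Q_1S)\lesssim\omega_\nu(m,\epsilon)+\vartheta_\nu(\epsilon)+\epsilon,$$
which proves the first estimate.

**Step 4: the AGOP.** Lemma 9 gives $\mathbb E\|\Gamma_m(x)\|^2\lesssim1$, and $\mathcal R\lesssim1$. By the inequality
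$$\|aa^\top-bb^\top\|_*\le\|a-b\|\,(\|a-b\|+2\|b\|),$$
we may replace $\nabla\hat f$ with $U^\top\Gamma_m$ in (1) at expected cost $O(\sqrt{\mathcal R})$.

Pointwise we have $\|\Gamma_m(x)\|\lesssim\|\eta\Pi\|_F$, and Lemma 9 and (6) give $\mathbb E\|\eta\Pi\|_F^2\lesssim m$. A variance bound conditional on $U$, followed by Cauchy–Schwarz, yields
$$\mathbb E\Big\|\frac1n\sum_j\Gamma_m(x^{(j)})\Gamma_m(x^{(j)})^\top-\Sigma^{(m)}\Big\|_F\lesssim\frac{\mathbb E\big[\|\eta\Pi\|_F\|\Gamma_m\|_{L_2(\nu)}\big]}{\sqrt n}\lesssim d^{-1/2}.$$
This matrix has size $r\times r$, so the same bound holds in nuclear norm. ∎

## E Proof of Corollary 4

Condition (O) implies $\|\mathbb E_\nu xx^\top\|_{\rm op}^2\le\mathbb E\langle x,x'\rangle^2\le d^{1+o(1)}$, so Lemma 2 applies in all three parts. On the event $\lambda_{\min}(\Sigma^{(m)})\ge\kappa/2$, the Davis–Kahan theorem gives
$$\sin_\Theta(\widehat U,U)\le4\kappa^{-1}\|\widehat M-U^\top\Sigma^{(m)}U\|_{\rm op}. \tag{12}$$

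**Part (a).** By Lemma 1 and (E), we can choose $a_d\to0$ so slowly that $\epsilon=d^{-a_d}$ satisfies $\epsilon\to0$ and $\vartheta_\nu(\epsilon)\to0$. A given eigenvalue is counted in $\omega_\nu(n/d,\epsilon)$ only for $\delta$ in an interval of length at most $5a_d+\log2/\log d$. The eigenvalues sum to $\tilde g(1)$, so
$$b_d:=\int_0^1\omega_\nu(n/d,\epsilon)\,\mathrm d\delta\to0 .$$
Let $\mathcal E_d$ consist of those $\delta$ for which $\omega_\nu(n/d,\epsilon)>\sqrt{b_d}$ or $\delta<(\log d)^{-1/2}$. Its measure tends to zero. Outside it, $\mathcal R\to0$ and $m/d^{p-1}\ge e^{\sqrt{\log d}}$. Theorem 3, Lemma 2 and (12) finish the proof.

**Parts (b) and (c).** The operator $\mathcal K-\mathcal K_{\ge p}$ has rank $N_0\lesssim d^{p-1}$. By Weyl's inequality, $\sum_{j>N_0}\mu_j^2\le\|\mathcal K_{\ge p}\|_F^2$. The sum defining $\omega_\nu(m,\epsilon)$ has $O(m/\epsilon)$ terms. Splitting it at $j=N_0$ and using (11) and (O), we get
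$$\omega_\nu(m,\epsilon)\lesssim\frac{N_0}{\epsilon^4m}+\sqrt{\frac m\epsilon}\,\|\mathcal K_{\ge p}\|_F\lesssim\epsilon^{-4}d^{-\delta}+\epsilon^{-1/2}d^{(\delta-1)/2+o(1)}.$$
This tends to zero for $\epsilon=d^{-\delta(1-\delta)/5}$. Also $m\,\mathbb E\langle\bar x,\bar x'\rangle^{2p}\to0$. Both parts now follow from Lemmas 1 and 2, Theorem 3 and (12). ∎

**The examples.** For $x=\sqrt d\,Z/\|Z\|$, data processing gives
$$\mathrm{KL}(\nu\|\pi_d)\le\mathrm{KL}\big(\operatorname{Law}(Z)\,\|\,\mathcal N(0,I_d)\big). \tag{13}$$

By the slicing theorem [21], an isotropic log-concave density is bounded by $C^d$ for a universal $C$. So (13) is $O(d)$, and $\mathbb P(\|Z\|\le c\sqrt d)\le2^{-d}$ for some $c>0$. Borell's moment inequality, applied twice, gives $\mathbb E\langle Z,Z'\rangle^{2p}\lesssim d^p$. Together these facts imply (E) and (O).

For the Gaussian mixtures, use (13) and convexity of relative entropy.

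For subsets of the hypercube, $\mathrm{KL}(\nu\|\tau_d)=o(d)$ by definition. The variational inequality, applied to $\langle v,x\rangle^2/4$ for unit vectors $v$, then gives $\|\mathbb E_\nu xx^\top\|_{\rm op}=o(d)$.

## F Proof of Theorems 5 and 6

Among the quadratic forms that agree with the target on the support of the design, KRR selects the one of least norm. We choose a support on which this selection shrinks different blocks of $uu^\top$ by different factors. In this appendix, constants may also depend on the parameters $\beta$ and $k$ introduced below.

**Step 1: the designs.** For the sphere, fix a rational $\beta\in(0,1)$ and an integer $k\ge1$. Let $L\to\infty$ through multiples of the numerator of $\beta$, and put
$$d_2=L^{2k+1},\qquad d=d_2/\beta,\qquad d_1=d-d_2,\qquad w=\beta(2-\beta).$$
Take independent uniform sign vectors $s_1,\dots,s_{2k+1}\in\{\pm1\}^L$ and $b\in\{\pm1\}^{d_1/L^k}$. Take also an independent standard Gaussian vector $G=(G_1,G_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. With $a=s_1\otimes\dots\otimes s_k$ and $c=s_{k+1}\otimes\dots\otimes s_{2k+1}$, define
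$$Z_t=\begin{cases}(G_1,\ tG_2)&\text{with probability }1-w,\\[2pt] w^{-1/2}\big(\sqrt\beta\,a\otimes b,\ a\otimes c\big)+tG&\text{with probability }w.\end{cases}$$
Let $\nu_t$ be the law of $\sqrt d\,Z_t/\|Z_t\|$. We call the two cases the *round* and *tensor* branches.

When $t=0$, the tensor branch already has norm $\sqrt d$. Since $1-w=(1-\beta)^2$, the two branches contribute $(1-\beta)I_{d_1}\oplus0$ and $\beta I_{d_1}\oplus I_{d_2}$ to the covariance. Hence $\nu_0$ is centered and isotropic.

For the hypercube, put $\beta=\alpha$, $L=\lfloor\sqrt{\beta d}\rfloor$, $d_2=L^2$ and $d_1=d-d_2$. Let $\nu_{\mathbb H}$ be the law of $(b,\ s_1\otimes s_2)$, now with $b\in\{\pm1\}^{d_1}$. This design has only a tensor branch. Its coordinates are unbiased and pairwise independent, and $\mathrm{KL}(\nu_{\mathbb H}\|\tau_d)\le d_2\log2\le\alpha d$.

In Steps 1–4, $\nu$ is $\nu_0$ or $\nu_{\mathbb H}$. Given $x'$ and the branch of $x$, the variable $\langle x,x'\rangle$ has variance $O(d)$. It is either a linear function on a sphere or a polynomial of bounded degree in independent signs. Hypercontractivity gives, for each fixed $q$,
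$$\mathbb E|\langle\bar x,\bar x'\rangle|^q\lesssim d^{-q/2}. \tag{14}$$

**Step 2: few small eigenvalues.** Let $V_q=\operatorname{span}\{x^{\otimes q}:x\in\operatorname{supp}\nu\}$ and $\Lambda_q=E_q\Lambda E_q$. We claim that, for each fixed $q\ge1$,
$$P_{V_q}\preceq Cd^q\Lambda_q+P_q',\qquad\text{where }P_q'\text{ is a projection of rank }o(d^q). \tag{15}$$

In the tensor branch, each coordinate of $x$ is a constant times a product of hidden signs. Call a tuple in $[d]^q$ *generic* if no hidden sign occurs in two of its coordinates. Each sign occurs in an $O(1/L)$ fraction of the coordinates, so only $o(d^q)$ tuples are not generic.

Consider the principal submatrix of $\mathbb E\,x^{\otimes q}(x^{\otimes q})^\top$ indexed by generic tuples. Group the tuples by the set of hidden signs that they involve. The groups have bounded size.

Monomials from different groups are orthogonal in both branches. Indeed, in the round branch, generic monomials are orthogonal unless they use the same coordinates. The nonzero ones there have a common second moment, which tends to $(1-\beta)^{-q}$. Replacing it by this limit changes the submatrix by at most a factor of two in the semidefinite order, for large $d$.

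After this replacement, the submatrix is block diagonal, with blocks from a finite list independent of $d$. Its nonzero eigenvalues are therefore bounded below. By interlacing, the full matrix has only $o(d^q)$ eigenvalues in $(0,c_q)$, for some $c_q>0$. This proves (15).

**Step 3: the quadratic form of least norm.** Write $u=u_1+u_2$ according to the two coordinate blocks, so that $\|u_2\|^2\to\beta$ in probability. Let $B=P_{V_2}(uu^\top-I_d/d)$, which has $\|B\|_F\le1$. We claim that, in operator norm,
$$B=o_{d,\mathbb P}(1)+\begin{cases}vv^\top\ \text{ with }v=u_1+2^{-k}u_2,&\nu=\nu_0,\\[2pt] uu^\top-\tfrac12u_2u_2^\top,&\nu=\nu_{\mathbb H}.\end{cases} \tag{16}$$

Call generic pairs $(i,j)$ and $(i',j')$ equivalent if $x_ix_j=x_{i'}x_{j'}$ almost surely. Monomials from different classes are linearly independent. For $\nu_{\mathbb H}$, they are distinct characters. For $\nu_0$, the round branch separates the unordered pairs inside the first block, and the remaining classes give distinct characters in the tensor branch.

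Let $\bar P$ be the orthogonal projection on matrices that erases the nongeneric entries and averages over each class. The kernels of $\bar P$ and $P_{V_2}$ have the same intersection with the matrices supported on generic pairs. Hence $P_{V_2}-\bar P$ has rank $o(d^2)$.

By Lemma 9, the second-moment operator of $uu^\top-I_d/d$ has norm $O(d^{-2})$. Since $\bar PI_d=0$, we obtain
$$\mathbb E\|B-\bar P(uu^\top)\|_F^2\to0 .$$

We now compute $\bar P(uu^\top)$. For a set $I$ of tensor factors, write $(\cdot)^I$ for the partial transpose that exchanges the row and column indices in those factors. For $\nu_0$, the blocks $(1,1)$, $(1,2)$ and $(2,2)$ agree on generic entries with
$$u_1u_1^\top,\qquad2^{-k}\sum_{I\subseteq[k]}(u_1u_2^\top)^I,\qquad2^{-2k-1}\sum_{I\subseteq[2k+1]}(u_2u_2^\top)^I .$$
For $\nu_{\mathbb H}$ they agree with $u_1u_1^\top$, $u_1u_2^\top$ and $\frac14\sum_{I\subseteq[2]}(u_2u_2^\top)^I$. Each entry has second moment $O(d^{-2})$, so the nongeneric entries contribute $o_{d,\mathbb P}(1)$ in Frobenius norm.

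Up to permutations of rows and columns, $(u_iu_j^\top)^I$ equals $\mathsf U_i^\top\otimes\mathsf U_j$, where $\mathsf U_i$ is $u_i$ reshaped with rows indexed by the factors in $I$. An $N_1\times N_2$ array of distinct coordinates of $u$ has operator norm $O((\sqrt{N_1}+\sqrt{N_2})/\sqrt d)$ in probability. This tends to zero when both $N_1$ and $N_2$ diverge.

So only $I=\emptyset$ survives in block $(1,2)$, and only $I=\emptyset$ and the full set survive in block $(2,2)$. The three blocks of $uu^\top$ are thus multiplied by $1,2^{-k},4^{-k}$ for $\nu_0$, and by $1,1,\frac12$ for $\nu_{\mathbb H}$. This is (16).

**Step 4: KRR selects this form.** Let $n=\lceil d^{p+\delta}\rceil$, where in this step we also allow $p=1$. We first show that
$$\mathbb E\operatorname{tr}(R\Lambda_q)\to0\qquad(0\le q\le p). \tag{17}$$
Expand
$$\operatorname{tr}(R\Lambda_q)=\operatorname{tr}(E_qR\Lambda E_q)-\sum_{l<q}\operatorname{tr}(E_qRE_l\Lambda E_q)-\operatorname{tr}(E_qRE_{>q}\Lambda E_q).$$
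By (7), the first term is at most $\lambda d^q/n+d^{q/2}\|\Lambda-\widehat\Lambda\|_F$. By (5), this has mean $O(d^{-\delta/2})$.

By (14), $\|E_l\Lambda E_q\|_F^2\lesssim d^{-(l+q)/2}$ and $\|E_{>q}\Lambda E_q\|_F^2\lesssim d^{-q-1/2}$. These operators have ranks at most $d^l$ and $d^q$, respectively. Each remaining term is therefore $O(d^{-1/4})$, which proves (17).

For the prediction error, (7), (8), (14) and (17) give
$$\mathbb E\|\hat f-\langle\theta,\phi_{\le p}\rangle\|_{L_2(\nu)}^2\lesssim\sum_{q\le p}\mathbb E\operatorname{tr}(R\Lambda_q)+\sqrt n\,\|E_{>p}\Lambda E_{>p}\|_F\to0 .$$
On $\mathbb S$, the function $\langle\theta,\phi_{\le p}\rangle$ equals $f^*$ if $p\ge2$, and equals $1+\zeta\langle u,x\rangle$ if $p=1$. By (10), the test error tends to $0$ and to $2$, respectively.

For the gradient, (5) and (14) give $\mathbb E\|E_{\ge q}\widehat SE_{\ge q}\|_F^2\lesssim d^{-q}$ for $q\le p$. By (3), (4) and (8), the degrees above $p$ contribute an expected empirical squared gradient
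$$\lesssim\mathbb E\operatorname{tr}\big(\mathcal T(H)E_{\ge p}\widehat SE_{\ge p}\big)\lesssim\sqrt{n/d}\;d^{-p/2}\to0 .$$

For $1\le q\le p$, we have $\hat\theta_q\in V_q$, because $\hat\theta$ is a combination of the vectors $\phi(x^{(j)})$. Hence $\hat\theta_q-P_{V_q}\theta=P_{V_q}(\hat\theta-\theta)$. By (8), this error has conditional second moment at most $CY_q$, where $Y_q=P_{V_q}RP_{V_q}$.

By (15) and (17), $\mathbb E\operatorname{tr}Y_q=o(d^q)$. The operator $\mathcal T(Y_q)$ is supported in degree $q-1$. So this error contributes
$$\lesssim\mathbb E\operatorname{tr}\big(\mathcal T(Y_q)\widehat S\big)\lesssim\big(\mathbb E\operatorname{tr}Y_q/d\big)^{1/2}d^{-(q-1)/2}\to0 .$$

Since $V_1=\mathbb R^d$ and $\theta_q=0$ for $q>2$, we conclude that
$$\mathbb E\,\frac1n\sum_j\big\|\nabla\hat f(x^{(j)})-\zeta u-2\cdot\mathbf 1_{p\ge2}\,Bx^{(j)}\big\|^2\to0 .$$
When $n/d^2\to\infty$, the empirical mean of the inputs tends to $0$, and their empirical second moment tends to $I_d$ in Frobenius norm. Therefore, in operator norm,
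$$\widehat M=\zeta^2uu^\top+4\cdot\mathbf 1_{p\ge2}\,B^2+o_{d,\mathbb P}(1). \tag{18}$$

**Step 5: finite entropy on the sphere.** With $p$ as in Theorem 5, take $t=d^{-(2p+4)}$. By (13), convexity of relative entropy, and $w\le2\beta$,
$$\mathrm{KL}(\nu_t\|\pi_d)\le d_2\log\tfrac1t+w\big(d\log\tfrac1t+\tfrac d2\big)\le8(p+2)\,\beta\,d\log d .$$

Couple $\nu_t$ and $\nu_0$ through the same hidden variables, and use the same label noise. Except with probability $e^{-\Omega(d)}$, each $\bar x^{(j)}$ moves by $O(t)$ and each label is $O(d)$. Each kernel entry then moves by $O(t)$, and each label by $O(td)$.

Since $\|(K(X,X)+\lambda I)^{-1}\|_{\rm op}\le1/\lambda$, the dual coefficients have Euclidean norm $O(\sqrt n\,d)$ and move by $O(tn^{3/2}d)$. The functions $g$ and $g'$ are Lipschitz. So the values and gradients of $\hat f$ at coupled points move by $O(tn^2d)=O(1/d)$.

Thus (18) and the limits of the test error hold for $\nu_t$ at both sample sizes. The same coupling transfers (14) and gives $\|\mathbb E_{\nu_t}xx^\top-I_d\|_{\rm op}\to0$.

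**Step 6: the angles.** For both designs, the recovery claim in part (a) follows from (18) with $p=1$.

For the sphere, choose a rational $\beta\in(\alpha,\min\{1,2\alpha\})$. By (16) and (18), when $p\ge2$,
$$\widehat M=\zeta^2uu^\top+4\|v\|^2vv^\top+o_{d,\mathbb P}(1),\qquad\frac{\langle u,v\rangle^2}{\|v\|^2}\to\frac{(1-\beta+2^{-k}\beta)^2}{1-\beta+4^{-k}\beta}.$$
The last ratio tends to $1-\beta$ as $k\to\infty$. Fix $k$ so that it is smaller than $1-\alpha$.

The eigenvalue $4\|v\|^4$ converges to a constant that is at least $4(1-\beta)^2$. This proves part (c). By the Davis–Kahan theorem, the sine of the angle between $\hat u$ and $v$ is at most $\zeta^2/(1-\beta)^2+o_{d,\mathbb P}(1)$. Choosing $\zeta_0$ small proves part (b).

For the hypercube with $p\ge2$, (16) and (18) give
$$\widehat Mu=(\zeta^2+4-2\beta^2)\,u-\beta(2-\beta)\,u_2+o_{d,\mathbb P}(1).$$
Hence $\|P_{u^\perp}\widehat Mu\|\to\beta(2-\beta)\sqrt{\beta(1-\beta)}>0$. On the other hand, $\hat u$ is an eigenvector of $\widehat M$, so for either choice of its sign,
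$$\|P_{u^\perp}\widehat Mu\|\le2\|\widehat M\|_{\rm op}\|\hat u-u\| .$$
Since $\|\widehat M\|_{\rm op}\le5+o_{d,\mathbb P}(1)$, the angle between $\hat u$ and $u$ is bounded below by a positive constant depending only on $\alpha$. ∎

## G Proof of Propositions 7 and 8

**Proof of Proposition 7.** By (13), $\mathrm{KL}(\nu\|\pi_d)\le d/2$. Construct $\mathcal E_d$ as in Appendix E with $p=1$. Outside this set, $\mathcal R\to0$ and $m\ge e^{\sqrt{\log d}}$. By Theorem 3 and the Davis–Kahan theorem, it suffices to bound $\Sigma^{(m)}$ from below.

Split $x=(x_1,x_2)$ and $U=(U_1,U_2)$ according to the two blocks. In probability,
$$\tfrac d{d_1}U_1U_1^\top\to I_r,\qquad U_2U_2^\top\to I_r,\qquad\|Z\|^2/d\to2 .$$
Moreover, every fixed moment of $\sqrt d/\|Z\|$ is bounded for large $d$. Hence the conditional moments of $(U_1x_1,U_2x_2)$ given $U$ converge in probability to those of two independent $\mathcal N(0,I_r/2)$ vectors $(G',G'')$.

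Let $\varphi(z)=\mathbb E\,\nabla h(z+G'')$ and $q(x)=\varphi(U_1x_1)$. Expanding in monomials gives $q=\eta_q\psi$ with $\|\eta_q\|_F\lesssim(1+\sqrt d\,\|U_1\|_F)^\ell$, which is $O(d_1^{\ell/2})$ in probability. By (6), $\|q-\mathsf P_mq\|_{L_2(\nu)}=o_{d,\mathbb P}(1)$.

Expanding $\mathbb E_\nu(\Gamma_m-q)(\Gamma_m-q)^\top\succeq0$ and using the self-adjointness of $\mathsf P_m$, we obtain
$$\Sigma^{(m)}\succeq\mathbb E_\nu\big[\Gamma_mq^\top+q\Gamma_m^\top-qq^\top\big]=\mathbb E\,\varphi(G')\varphi(G')^\top+o_{d,\mathbb P}(1).$$
The limit is positive definite, because $\Sigma_\ell\succ0$ and Gaussian convolution is injective on polynomials. ∎

**Proof of Proposition 8.** Let $\nu$ be $\pi_d$ conditioned on the event
$$|h(\langle u,x\rangle)-h(\langle v,x\rangle)|\le1/n .$$
Under $\pi_d$, the pair $(\langle u,x\rangle,\langle v,x\rangle)$ has a density bounded below on $[-1,1]^2$, uniformly for large $d$. The link is Lipschitz on $[-1,1]$. So the event has probability $\gtrsim1/n$, and $\mathrm d\nu/\mathrm d\pi_d\lesssim n$.

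This gives $\mathrm{KL}(\nu\|\pi_d)=O(\log d)$. It also gives $\mathbb P(|\langle x,x'\rangle|>s\sqrt d)\lesssim ne^{-s^2/2}$, which implies (O). The relative entropy between the laws of the two samples is at most $n\cdot n^{-2}/(2\sigma_\varepsilon^2)$, and Pinsker's inequality completes the proof. ∎
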